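# THE MEMORY COST OF GRADIENT ACCUMULATION IN BLOCK SIGNSGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ABSignSGD is reported to need one bit per active coordinate and to support gradient accumulation. We determine how far these two properties can hold together. We consider one pass over $n\to\infty$ micro-batches at a fixed iterate, with isotropic Gaussian noise of known variance and a block of many more than $\ln n$ coordinates. For weak gradients, the best use of one private bit per coordinate gives an effective batch size of $(\pi+o(1))\ln n$. Pooling the same bits across the block gives $(\pi+o(1))\,n/\log_2 n$. For every pooled budget of $\frac\beta2\log_2 n\ge1$ bits per coordinate, we find the optimal effective batch size as an explicit nonlinear function of $\beta$. For strong gradients and fixed $\beta$, the optimal sign-error exponent is a fraction $4\beta(1-\beta)$ of the unconstrained one when $\beta\le1/2$, and all of it otherwise. Lossless accumulation therefore costs, to leading order, $\frac12\log_2 n$ bits per coordinate for weak gradients and $\frac14\log_2 n$ for strong ones.

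## 1 INTRODUCTION

Gradient accumulation lets a device with little memory train on a large batch by processing one micro-batch at a time. It is a natural companion to ABSignSGD (Anonymous), which applies sign descent (Bernstein et al., 2018) to one parameter block per step. Table 1 of that paper lists an overhead of one bit per active coordinate and marks accumulation as supported. Its experiments leave accumulation off.

One bit can hold the final sign, but the running sum must also be stored between micro-batches. We ask how well any procedure with a given memory can recover that sign. Earlier work falls into three groups.

(i) **Limited communication.** Barnes & Özgür (2021) bound the Fisher information of compressed samples, and Kim (2026) treats optimization with few bits per transmitted gradient. In these models the receiver may keep every message. Majority vote is of this kind.

(ii) **Finite-state tests and the coin problem.** Cover (1969) showed that two states can test the sign of a Gaussian mean consistently, by reacting only to extreme samples. Steinberger (2013) studied the coin biases that a bounded number of states can detect. Braverman et al. (2020; 2024) proved that computing majorities of $n$ random bits with large constant advantage costs $\Omega(\log n)$ bits per instance.

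(iii) **Streaming mean estimation.** The closest result is due to Wu et al. (2026, Lemma B.3). After $n$ unit-variance Gaussian samples in $\mathbb R^m$, a memory with $Q$ states has Fisher information of trace at most $2n(2\ln Q+m)/\ln(n+2)$. With Lemma A.1 below, this bounds the effective batch size by $\pi n(\beta+1/\ln n)$. The order of our pooled upper bound thus follows from their work.

A Fisher bound on the final state does not give the sharp answer for signs. The best accumulators move memory towards coordinates whose sign is still in doubt, and we must determine how much this can gain. Table 1 gives the outcome.

**Table 1:** Leading-order performance with $n$ micro-batches. The first two rows are classical. The last three are optimal for their memory, and $A$ is defined in (3).

| Accumulator | Bits per coordinate | Effective batch (weak gradients) | Relative error exponent (strong gradients) |
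|---|---|---|---|
| Exact sum | unlimited | $n$ | $1$ |
| Majority vote | $\log_2(n+1)$ | $2n/\pi$ | $2/\pi$ |
| Private bit | $1$ | $\pi\ln n$ | – |
| Pooled bits | $1$ | $\pi n/\log_2 n$ | – |
| Pooled bits | $\frac\beta2\log_2 n$ | $A(\beta)^2n$ | $4\beta(1-\beta)$ if $\beta\le\frac12$, else $1$ |

### 1.1 Contributions

In the Gaussian model of Section 3.1, we prove three results that are, to our knowledge, new.

(i) We find the exact asymptotic tradeoff between memory and the alignment norm for weak gradients (Theorem 3.2). The converse is a comparison principle for the heat equation with a moving boundary. The same boundary defines an optimal accumulator.

(ii) We find the exact sign-error exponent for strong gradients (Theorem 3.3). It saturates at half the memory that weak gradients require.

(iii) We solve the case of one private bit per coordinate for weak gradients (Theorem 3.4). Its effective batch size is exponentially smaller than that of pooled bits.

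## 2 ALGORITHM DESIGN

### 2.1 Problem Setting

Fix an iterate $x$ and an active block of $m$ coordinates, with true block gradient $\mu\in\mathbb R^m$. Micro-batch gradients $g^1,\dots,g^n$ arrive in order. An *accumulator with $b$ bits per coordinate* computes

$$M_0=F_0(\omega),\qquad M_t=F_t(M_{t-1},g^t,\omega),\qquad v=F_{n+1}(M_n,\omega)\in\{\pm1\}^m .$$

Each state $M_t$ lies in a set of at most $2^{bm}$ elements. The maps are arbitrary measurable functions. The seed $\omega$ is independent of the data and is not charged to memory.

The accumulator has *private bits* if $M_t\in\{0,1\}^m$ and, apart from $\omega$, the new bit $i$ depends only on the old bit $i$ and $g^t_i$, while $v_i$ depends only on the last bit $i$.

As in the ABSignSGD analysis, define the sign-agreement probabilities and the alignment norm by

$$\rho_i=\mathbb P[v_i=\operatorname{sign}\mu_i],\qquad \|\mu\|_{\mathcal N}=\sum_i(2\rho_i-1)|\mu_i|=\mathbb E\langle\mu,v\rangle .$$

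If $f$ is $L$-smooth and $x^+$ results from moving the block by $-\alpha v$, then

$$\big|\,f(x)-\mathbb Ef(x^+)-\alpha\|\mu\|_{\mathcal N}\big|\le L\alpha^2m/2. \tag{1}$$

So the alignment norm is the first-order progress of the step.

**Notation:** We put $\beta=2b/\log_2 n$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

### 2.2 Proposed Methods

An accurate running sum needs a counter of about $\frac12\log_2 n$ bits. A finished sum can be recorded in $O(\log\log n)$ bits (Lemma A.4). The budget therefore buys about $\beta m$ counters, which can be lent to different coordinates in different time windows.

#### 2.2.1 Gated Accumulation for Weak Gradients

A unit-variance stream receives a counter when its sum at time $t$ is within about $c\sqrt t$ of zero. Fix $c>0$, $s\in(0,1)$ and an integer $K$. Put $q=\sqrt{1-s^2}$ and $t_j=\lfloor nq^{2(K-j)}\rfloor$. Let $\chi(y)$ equal $1$ for $|y|\le c$, equal $0$ for $|y|\ge c+s$, and be linear in between.

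**Algorithm 1** Gated accumulation (one stream)

1. Draw $y_0$ from the stationary law of Lemma A.5.
2. For $j=1,\dots,K$, draw $I_j\sim\text{Bernoulli}(\chi(y_{j-1}))$. If $I_j=1$, borrow a counter to compute $Z_j$, the sum over $(t_{j-1},t_j]$ divided by $\sqrt{t_j-t_{j-1}}$. Set
$$y_j=qy_{j-1}+sI_jZ_j. \tag{2}$$
3. Return $\operatorname{sign}y_K$.

For small budgets, several coordinates are first merged into one stream with random signs, as in CountSketch (Charikar et al., 2002). Hao et al. (2024) also use random projections for accumulation.

#### 2.2.2 Flagged Accumulation for Strong Gradients

Here time is cut into equal stages, and coordinates take turns with the counters. A coordinate is flagged when one of its stage sums is too small or contradicts the earlier ones. It then keeps a counter until the end. Appendix C gives the parameters. Both methods build on the idea of sequential testing (Wald, 1947).

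#### 2.2.3 Practical Considerations and Limitations

The model charges only for memory carried between micro-batches. It excludes replaying data and changing the weights during accumulation. Our bounds concern one accumulated step, not a whole training run. They are asymptotic, and we make no empirical claim for small $n$.

## 3 THEORETICAL ANALYSIS

### 3.1 Assumptions

**Assumption 3.1.** *We have $g^t=\mu+\sigma\xi^t$, where the $\xi^t$ are independent $N(0,I_m)$ vectors and $\sigma>0$ is known.*

For small $\mu$, the sign of the exact sum has $\|\mu\|_{\mathcal N}\sim\sqrt{2n/\pi}\,\|\mu\|_2^2/\sigma$. This calibrates the following measure.

**Definition 3.1** (Effective batch size)**.** *With $\delta=\sigma/(\sqrt n\ln n)$, let*

$$n_{\rm eff}=\frac\pi2\,\inf_{0<\|\mu\|_\infty\le\delta}\Big(\frac{\sigma\|\mu\|_{\mathcal N}}{\|\mu\|_2^2}\Big)_+^2 .$$

### 3.2 Main Results

Put $p(c)=\mathbb P(|Z|\le c)$ and $D(c)=\mathbb E\max(|Z|,c)=cp(c)+2\varphi(c)$. Both $p(c)$ and $c/D(c)$ increase strictly from $0$ to $1$. Hence

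$$\beta=\frac{c\,p(c)}{D(c)},\qquad A(\beta)=\frac{c}{D(c)}\qquad(c>0) \tag{3}$$

defines a continuous increasing function on $(0,1)$. Set $A(\beta)=1$ for $\beta\ge1$. Then $A(\beta)/\beta$ is nonincreasing, and $A(\beta)^2\sim\pi\beta/2$ as $\beta\to0$.

**Theorem 3.2** (Weak gradients)**.** *Under Assumption 3.1, let $n\to\infty$, with $b=b_n\ge1$ and $m/\ln n\to\infty$. Over all accumulators with $b$ bits per coordinate,*

$$\sup n_{\rm eff}=(1+o(1))\,A(\beta)^2\,n .$$

*The upper bound holds for every $m$ and every radius $\delta>0$. Gated accumulation attains it coordinate by coordinate: uniformly over $\|\mu\|_\infty\le\sigma/(\sqrt n\ln n)$ and $\mu_i\ne0$,*

$$2\rho_i-1\ge(1-o(1))\,A(\beta)\sqrt{2n/\pi}\;|\mu_i|/\sigma .$$

Taking $b=1$ gives $\pi n/\log_2 n$. The full batch is retained exactly when $\liminf\beta\ge1$. In between, the budgets $\beta\approx0.214,\ 0.585,\ 0.834$ retain fractions $0.312,\ 0.735,\ 0.926$. Sharing the counters equally would retain only $\beta$.

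For strong gradients, let $\varepsilon_n(\lambda)$ be the infimum, over accumulators with $b$ bits per coordinate, of

$$\sup\Big\{\max_i(1-\rho_i):\ \min_i|\mu_i|\ge\lambda\sigma/\sqrt n\Big\}.$$

The accumulator may depend on $\lambda$. Exact summation achieves $\Phi(-\lambda)=e^{-(1+o(1))\lambda^2/2}$.

**Theorem 3.3** (Strong gradients)**.** *Under Assumption 3.1, fix $\beta>0$, set $b=\frac\beta2\log_2 n$, and let $m\to\infty$ with $n$. As $\lambda\to\infty$, both $\liminf_n\varepsilon_n(\lambda)$ and $\limsup_n\varepsilon_n(\lambda)$ have the form*

$$\exp\big(-(\mathcal E(\beta)+o(1))\lambda^2/2\big),\qquad \mathcal E(\beta)=\begin{cases}4\beta(1-\beta),&\beta\le1/2,\\ 1,&\beta\ge1/2.\end{cases}$$

The dominant error for $\beta<1/2$ comes from a coordinate that looks typical for a while and then meets bad noise before the deadline. A similar mechanism underlies the focusing bound of Sahai (2008).

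**Theorem 3.4** (One private bit)**.** *Under Assumption 3.1 and for any $m$, the supremum of $n_{\rm eff}$ over accumulators with private bits is $(\pi+o(1))\ln n$.*

By (1), a private-bit buffer can increase the worst-case first-order progress only like $\sqrt{\ln n}$. Exact accumulation increases it like $\sqrt n$.

## 4 CONCLUSION

In the Gaussian model, the one-bit overhead of ABSignSGD cannot be combined with lossless accumulation as the number of micro-batches grows. Private bits retain a logarithmic batch, while pooled bits lose only a logarithmic factor. Removing the loss costs $\frac12\log_2 n$ bits per coordinate for weak gradients and $\frac14\log_2 n$ for strong ones. We have not determined the optimal error at intermediate signal strengths.

## REFERENCES

Anonymous. Arbitrary-order block SignSGD for memory-efficient LLM fine-tuning. Manuscript under review.

L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.

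J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.

R. V. Chacon and J. B. Walsh. One-dimensional potential embedding. *Séminaire de Probabilités X*, 1976.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 1969.

Y. Hao, Y. Cao, and L. Mou. Flora: Low-rank adapters are secretly gradient compressors. arXiv:2402.03293, 2024.

M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.

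A. Sahai. Why do block length and delay behave differently if feedback is present? *IEEE Transactions on Information Theory*, 2008.

J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

W. Tang and L.-C. Tsai. Optimal surviving strategy for drifted Brownian motions with absorption. *Annals of Probability*, 2018.

A. Wald. *Sequential Analysis*. Wiley, 1947.

Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

## A AUXILIARY LEMMAS

Throughout the appendices, $\sigma=1$ by scaling and $n$ is large. Put

$$\ell=\lceil n/\ln n\rceil,\qquad \beta'=\frac{2b\ln2}{\ln(\ell/4)}=(1+o(1))\beta .$$

Note that $\beta'\ge\beta$.

**Lemma A.1.** *Let $\Gamma\ge0$, and suppose $\mathbb E_\mu\langle v,\sum_t\xi^t\rangle\le m\Gamma$ for all $\mu$. Then $n_{\rm eff}\le\pi\Gamma^2/2$ for every radius $\delta$.*

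*Proof.* Differentiating the Gaussian density shows that $\mu\mapsto\mathbb E_\mu v$ has divergence $\mathbb E_\mu\langle v,\sum_t\xi^t\rangle$. By the divergence theorem, the average of $\langle\mu,\mathbb E_\mu v\rangle$ over the sphere $\|\mu\|_2=\delta$ is $\delta^2/m$ times the average divergence over the ball. So some point of the sphere has $\|\mu\|_{\mathcal N}\le\Gamma\|\mu\|_2^2$. □

The next lemma is the form of the bound of Wu et al. (2026) that we need, with half the leading constant and no additive $m$. Its proof uses the information cost of Braverman et al. (2020).

**Lemma A.2.** *Fix $\mu$, the seed and the initial state. Let $V_t=\mathbb E[\xi^1+\dots+\xi^t\mid M_t]$ and $J_t=\mathbb E\|V_t\|_2^2$. Then $J_t\le\beta'm(t+\ell)$ for $t\le n$.*

*Proof.* Fix $t$. Given $\xi^1,\dots,\xi^{j-1}$, the law of $(\xi^j,M_t)$ depends only on $M_{j-1}$. The chain rule therefore gives

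$$\sum_{j=1}^tI(\xi^j;M_t\mid M_{j-1})=I(\xi^1,\dots,\xi^t;M_t)\le bm\ln2 .$$

For any function $W$ of $(M_{j-1},M_t)$, the Donsker–Varadhan inequality gives

$$2I(\xi^j;M_t\mid M_{j-1})\ge2\mathbb E\langle W,\xi^j\rangle-\mathbb E\|W\|_2^2 .$$

Let $w_j=\mathbb E\|V_t-V_j\|_2^2$. Conditional independence given $M_j$ yields $\mathbb E\langle V_t,V_j\rangle=\sum_{u\le j}\mathbb E\langle V_t,\xi^u\rangle$. Also $\mathbb E\langle V_{j-1},\xi^j\rangle=0$. Hence

$$2\mathbb E\langle V_t-V_{j-1},\xi^j\rangle=J_j-J_{j-1}+w_{j-1}-w_j .$$

Define $a_0=1/2$ and $a_{h+1}=a_h-a_h^2$, and take $W=a_{t-j}(V_t-V_{j-1})$. On summing over $j$, the terms $a_{t-j+1}w_{j-1}-a_{t-j}w_j$ telescope to $a_tw_0\ge0$. With $J_u=0$ for $u\le0$, we obtain

$$2bm\ln2\ \ge\ \sum_{j=1}^ta_{t-j}(J_j-J_{j-1})=\sum_{h\ge1}(a_{h-1}-a_h)(J_t-J_{t-h}). \tag{4}$$

Here $a_h\le1/(h+2)$, because $1/a_{h+1}\ge1/a_h+1$. Using $-\ln(1-a)\le a+a^2$ on $[0,1/2]$ and $\sum_h a_h^2=1/2$, we also get

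$$\sum_{h<\ell}a_h\ge\ln(a_0/a_\ell)-\tfrac12\ge\ln(\ell/4).$$

Suppose $t$ is the first index at which the lemma fails. Then $J_t-J_{t-h}>\beta'm\min(h,\ell)$ for all $h\ge1$. The right side of (4) then exceeds $\beta'm\sum_{h<\ell}a_h\ge2bm\ln2$, a contradiction. □

The next lemma produces the curve (3). It uses an integrated form of the potentials of Chacon & Walsh (1976). A different moving boundary arises when drift is shared among Brownian particles (Tang & Tsai, 2018).

**Lemma A.3** (Comparison principle)**.** *Let $\gamma>0$, and let $U_0=0,U_1,\dots,U_n$ be real random variables with $\mathbb EU_t^2\le\gamma(t+\ell)$. Suppose $\mathbb E\psi(U_t)\le\mathbb E\psi(U_{t-1}+Z)$ for all convex $\psi$, with $Z$ independent of $U_{t-1}$. Then*

$$\mathbb E|U_n|\le A(\gamma)\sqrt{2(n+\ell+1/\gamma)/\pi}.$$

*Proof.* Iterating the convex inequality gives $\mathbb E|U_n|\le\sqrt{2n/\pi}$, which covers $\gamma\ge1$. Otherwise let $c$ correspond to $\gamma$ in (3), and put $A=A(\gamma)$ and $t_*=\ell+1/\gamma$. Define

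$$H(R,u)=\tfrac12\big[(R+u)|R+u|+(R-u)|R-u|\big].$$

For $R\ge0$, this equals $R^2+u^2$ if $|u|\le R$, and $2R|u|$ otherwise. It is convex in $u$ and at most $R^2+u^2$.

Direct integration gives $\mathbb EH(R,Z)=RD(R)+p(R)$. Since $D(R)/R$ decreases,

$$A\,\mathbb EH(R,Z)\ge R^2\quad(0\le R\le c),\qquad A\,\mathbb EH(c,Z)=c^2+\gamma. \tag{5}$$

For $j\le t\le j+1$, set

$$P_j(t,R)=\mathbb EH\big(R,U_j+\sqrt{t-j}\,Z\big),\qquad P^*(t,R)=A\,\mathbb EH\big(R,\sqrt{t+t_*}\,Z\big).$$

Because $H$ is a function of $R+u$ plus a function of $R-u$, both solve $\partial_tP=\frac12\partial_R^2P$ for $t>j$. Both are continuous up to $t=j$.

We show by induction on $j$ that $P_j\le P^*$ on $0\le R\le c\sqrt{t+t_*}$. By the maximum principle, it suffices to check three boundaries.

- At $R=0$, both functions vanish.
- At $R=c\sqrt{t+t_*}$, equation (5) and homogeneity give
$$P_j\le R^2+\gamma(j+\ell)+1\le(c^2+\gamma)(t+t_*)=P^*.$$
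- At $t=j=0$, we have $P_0=R^2\le P^*$ by (5). At $t=j\ge1$, convexity gives $P_j\le P_{j-1}\le P^*$.

Thus $\mathbb EH(R,U_n)\le P^*(n,R)$ for small $R>0$. Divide by $2R$ and let $R\to0$. □

**Lemma A.4** (Counters)**.** *Consider at most $n$ independent inputs $Y_t\sim N(\theta/\sqrt n,1)$. A counter of $\frac12\log_2 n+O(\log\log n)$ bits produces a record of $O(\log\log n)$ bits that is nondecreasing in each input. The record differs from $n^{-1/2}\sum_tY_t$ by $o(1)$ in probability, uniformly over $|\theta|\le\ln n$.*

*Proof.* Put $\eta=1/\ln n$. At each step, add $\eta\lfloor Y_t/\eta+\zeta_t\rfloor$, with independent uniform $\zeta_t\in[0,1)$. Then clip to the multiples of $\eta$ of size at most $\sqrt n\ln^2n$. At the end, divide by $\sqrt n$ and round down to a multiple of $\eta$.

The bit counts and monotonicity are immediate. The stepwise rounding errors are independent and centered, with total variance at most $n\eta^2$. By Kolmogorov's maximal inequality, clipping occurs with probability $O(\ln^{-4}n)$. □

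**Lemma A.5** (Stationary law)**.** *Let $c$ correspond to $\gamma\in(0,1)$ in (3). With independent standard normal $Z_j$, the chain (2) has a stationary law $\pi_s$ with no atom at $0$. As $s\to0$,*

$$\int\chi\,d\pi_s\to\gamma,\qquad\int|y|\,d\pi_s\to A(\gamma)\sqrt{2/\pi}.$$

*Proof.* The chain is Feller, and started from $0$ it satisfies $\mathbb Ey_j^2\le1$. A weak limit of its averaged laws is therefore stationary, with second moment at most $1$. There is no atom at $0$, since an active step has a density and an inactive step starts from $|y|>c$.

For smooth compactly supported $F$, stationarity and Taylor's formula give

$$\int\big(\chi F''-yF'\big)\,d\pi_s=O(s).$$

Take subsequential weak limits $\pi_s\to\nu$ and $\chi\pi_s\to\nu_1$. Then $\nu_1$ is supported in $[-c,c]$ and agrees with $\nu$ on $(-c,c)$. As distributions, $(\nu_1'+y\nu)'=0$.

The measure $y\nu$ is finite, and $\nu_1$ vanishes on $(c,\infty)$. The constant of integration is therefore zero, so $\nu_1'=-y\nu$. This has three consequences:

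- $\nu$ is supported in $[-c,c]$.
- $\nu_1$ has a density of bounded variation, equal to $a\varphi$ on $(-c,c)$ for some constant $a$.
- The jumps of that density give $\nu(\{c\})=\nu(\{-c\})=a\varphi(c)/c$.

Total mass one forces $a=c/D(c)=A(\gamma)$. So $\nu_1$ has mass $ap(c)=\gamma$, and $\int|y|\,d\nu=2a\varphi(0)$. The second-moment bound gives convergence of the first absolute moments. □

## B PROOF OF THEOREM 3.2

### B.1 Converse

Fix $\mu$ and the seed. Let $U_t$ be a uniformly random coordinate of $V_t$. Since $V_t=\mathbb E[V_{t-1}+\xi^t\mid M_t]$, Jensen's inequality gives the convex hypothesis of Lemma A.3. Lemma A.2 gives the moment hypothesis with $\gamma=\beta'$. Therefore

$$\mathbb E\Big\langle v,\sum_t\xi^t\Big\rangle\le\mathbb E\|V_n\|_1\le mA(\beta')\sqrt{2(n+\ell+1/\beta')/\pi}.$$

Average over the seed and apply Lemma A.1 to get

$$n_{\rm eff}\le A(\beta')^2(n+\ell+1/\beta').$$

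Finally, $A(\beta')\le(\beta'/\beta)A(\beta)$ and $\ell+1/\beta'=o(n)$.

### B.2 Construction

**Step 1: one cell at zero drift.** Fix $\beta_0,\epsilon\in(0,1)$. We claim that there is a constant $r$ and an accumulator for $r$ streams, using at most $\frac{\beta_0}2r\log_2 n$ bits, such that at zero drift

$$\mathbb E[u_GT_G]\ge(1-\epsilon)A(\beta_0)\sqrt{2/\pi}\quad\text{for every stream }G. \tag{6}$$

Here $u_G$ is the output for $G$, and $T_G$ is the sum of its $n$ inputs divided by $\sqrt n$.

First run Algorithm 1 with exact sums and unlimited counters. The coefficient of $Z_j$ in $T_G$ tends to $sq^{K-j}$. An unobserved window contributes nothing to $\mathbb E[u_GT_G]$. Since

$$y_K=q^Ky_0+\sum_jsq^{K-j}I_jZ_j,$$

we obtain

$$\lim_n\mathbb E[u_GT_G]=\mathbb E\big[\operatorname{sign}(y_K)(y_K-q^Ky_0)\big]\ge(1-q^K)\int|y|\,d\pi_s .$$

Choose $\gamma<\beta_1<\beta_0$ with $\gamma$ close to $\beta_0$, then $s$ small, then $K$ large. By Lemma A.5, inequality (6) holds with slack and $\int\chi\,d\pi_s<\beta_1$.

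Now let $r$ independent streams share $\lfloor\beta_1r\rfloor$ counters. If demand ever exceeds supply, output $+1$ for all streams. By the law of large numbers over the $K$ windows, this has arbitrarily small probability for large $r$.

Next replace the exact sums by the records of Lemma A.4. Since $\chi$ is Lipschitz and $y_K$ has no atom at $0$, this changes the gates or outputs with probability $o(1)$.

Changing $u_G$ on an event of probability $\kappa$ changes $\mathbb E[u_GT_G]$ by at most $2\sqrt\kappa$. So (6) survives both modifications. The counters and the $rK$ records fit in the stated memory.

**Step 2: the whole block.** Put $k=\lceil(1+\epsilon)\beta_0/\beta\rceil=O(\ln n)$. Split the coordinates into cells of $r$ groups, each of size $k$. Pad the last cell with simulated noise.

Draw independent uniform signs $e_i$. Feed the stream $k^{-1/2}\sum_{i\in G}e_ig_i^t$ for each group $G$ to its cell, and output $v_i=e_iu_G$. The memory used is at most

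$$bm/(1+\epsilon)+O(\ln n)\le bm.$$

Let $h(z)=\mathbb Eu_G$ when the streams of the cell have means $z\in\mathbb R^r$. Gaussian differentiation gives $\partial_Gh(0)=\sqrt n\,\mathbb E[u_GT_G]$. For a unit vector $w$ and $T\sim N(0,I_r)$, it also gives

$$|\partial_w\partial_Gh|\le n\,\mathbb E|\langle w,T\rangle T_G-w_G|\le\sqrt2\,n .$$

All the means that occur satisfy $\|z\|_2\le\sqrt{rk}\,\delta=o(n^{-1/2})$. On this ball,

$$\partial_Gh\ge(1-\epsilon-o(1))A(\beta_0)\sqrt{2n/\pi}.$$

Condition on all signs except $e_i$. Then $\mathbb Ev_i$ is half the difference of $h$ at two points that differ by $2\mu_i/\sqrt k$ in coordinate $G$. Hence

$$2\rho_i-1\ge(1-\epsilon-o(1))\,\frac{A(\beta_0)}{\sqrt k}\sqrt{2n/\pi}\;|\mu_i| .$$

**Step 3: parameters.** By passing to subsequences, assume $\beta\to\beta_\infty\in[0,\infty]$.

If $\beta_\infty>0$, take $\beta_0=\min(\beta_\infty,1)/(1+2\epsilon)$. Then $k=1$ eventually, and we let $\epsilon\to0$.

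If $\beta_\infty=0$, then $A(\beta_0)^2/k\sim\beta A(\beta_0)^2/((1+\epsilon)\beta_0)$. Letting $\beta_0,\epsilon\to0$ makes its ratio to $A(\beta)^2\sim\pi\beta/2$ tend to $1$.

This proves the coordinatewise bound. Multiplying by $|\mu_i|$ and summing gives the bound on $n_{\rm eff}$. □

## C PROOF OF THEOREM 3.3

### C.1 Converse

Let $\mu=(\lambda/\sqrt n)\mathbf 1$, and let $\mu^{(i)}$ be $\mu$ with coordinate $i$ negated. Even with unlimited memory, any test between them errs with probability at least $\Phi(-\lambda)$ under one of the two. This covers $\beta\ge1/2$.

For $\beta<1/2$, put $u=\beta/(1-\beta)$. Split the first $\lfloor(1-u)n\rfloor$ steps into $K$ windows of nearly equal lengths $n_j$. Let $\mathcal M$ consist of the seed and the states at the window endpoints. Let $\Lambda_i$ be the log-likelihood ratio of $\mathcal M$ for $\mu$ against $\mu^{(i)}$. Expectations below are under $\mu$.

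**Step 1: some coordinate has little evidence.** Let $Z_{ij}$ be the standardized noise sum of coordinate $i$ in window $j$, and put $s_j=2\lambda\sqrt{n_j/n}$. Let $\mathcal F_j$ be generated by the seed and the two endpoint states of that window. The Markov property gives

$$\Lambda_i=-\sum_j\ln L_{ij},\qquad L_{ij}=\mathbb E\big[e^{-s_jZ_{ij}-s_j^2/2}\mid\mathcal F_j\big].$$

For $x>0$,

$$-\ln x\le-(x-1)+\tfrac12(x-1)^2+(1/x-1)_+^3 .$$

Take $K$ large enough that $s_j\le1$. The last term is convex, so by Jensen's inequality its expectation at $L_{ij}$ is $O(s_j^3)$. Also $\mathbb EL_{ij}=1$, and $L_{ij}-1+s_j\mathbb E[Z_{ij}\mid\mathcal F_j]$ has $L^2$ norm $O(s_j^2)$. Thus, with an absolute implied constant,

$$\mathbb E[-\ln L_{ij}]\le\tfrac12s_j^2\,\mathbb E\big(\mathbb E[Z_{ij}\mid\mathcal F_j]\big)^2+O(s_j^3).$$

Lemma A.2, applied from the start of window $j$, gives

$$n_j\sum_i\mathbb E\big(\mathbb E[Z_{ij}\mid\mathcal F_j]\big)^2\le\beta'm(n_j+\ell).$$

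Combining the two bounds,

$$\frac1m\sum_i\mathbb E\Lambda_i\le2\lambda^2\beta'(1-u+K\ell/n)+O(\lambda^3/\sqrt K).$$

Choose $K$ large and then $n$ large. Some $i$ then has $\mathbb E\Lambda_i\le R-2$, where $R=2\lambda^2\beta(1-u)+3$. Since $\mathbb E(\Lambda_i)_-\le\mathbb Ee^{-\Lambda_i}=1$, Markov's inequality gives $\mathbb P(\Lambda_i\le R)\ge1/R$.

**Step 2: late noise cancels it.** The remaining samples have an independent log-likelihood ratio $\Lambda'\sim N(2\lambda^2u_n,4\lambda^2u_n)$, with $u_n\to u$. The output is a function of $\mathcal M$ and these samples. So the two error probabilities of $v_i$ sum to at least

$$\mathbb E\min(1,e^{-\Lambda_i-\Lambda'})\ \ge\ \mathbb P(\Lambda_i\le R)\,\mathbb P(\Lambda'\le-R)\ \ge\ \frac1R\,\Phi\Big(-\frac{R+2\lambda^2u_n}{2\lambda\sqrt{u_n}}\Big).$$

We have $R+2\lambda^2u=4\beta\lambda^2+3$. Letting $n\to\infty$ and then $\lambda\to\infty$, the right side is $\exp(-(2\beta(1-\beta)+o(1))\lambda^2)$.

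### C.2 Construction

Fix a rational $\gamma=a/a'\in(0,\min(\beta,1/2))$ and $K\ge2$. Cut time into $K$ equal stages of $a'$ equal windows. Discarding $O(1)$ samples for divisibility does not affect the limits. All sums below are divided by $\sqrt n$.

An unflagged coordinate is observed in $a$ windows of each stage. A cyclic assignment does this with at most $\gamma m+a$ counters. Put $\tau=(1-1/K)\lambda\gamma/K$. A coordinate stays unflagged while its stage sums are all at least $\tau$, or all at most $-\tau$. After the first violation, it is observed throughout all later stages. The output is the sign of the total observed sum.

**Error with exact sums.** By symmetry, assume $\theta=\sqrt n\mu_i\ge\lambda$. For fixed $j\in\{0,\dots,K\}$, define two variables:

- $Y$ is the total of the first $j$ stage sums under the unflagged schedule.
- $W$ is the unflagged sum of stage $j+1$ plus the full sums of all later stages, with $W=0$ if $j=K$.

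They are independent, with laws $N(\theta\gamma x,\gamma x)$ and $N(\theta u,u)$, where $x=j/K$ and $x+u\ge1-1/K$.

An error with exactly $j$ stages passed requires $|Y|\ge j\tau$ and $Y+W\le0$. According to the sign of $Y$, one of

$$e^{-2(1-\gamma)\lambda(W+j\tau)},\qquad e^{-2(1-\gamma)\lambda(Y+j\tau)-2\gamma\lambda(Y+W)}$$

is then at least $1$. We have $\mathbb Ee^{-2\lambda Y}\le1$, and $\mathbb Ee^{-2\kappa\lambda W}\le e^{-2\gamma(1-\gamma)\lambda^2u}$ for $\kappa\in\{\gamma,1-\gamma\}$. Taking expectations and summing over $j$ bounds the error probability by

$$2(K+1)\exp\big(-2\gamma(1-\gamma)(1-1/K)^2\lambda^2\big). \tag{7}$$

**Finite memory.** Use the records of Lemma A.4. For $\theta\le\ln n$, the decisions change with probability $o(1)$ uniformly, because the finitely many tested sums have bounded densities. For $\theta>\ln n$, compare with $\theta=\ln n$ by monotonicity. The coordinate is then unflagged and correct with probability $1-o(1)$.

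Coordinates are flagged independently, each with probability at most $Ke^{-\gamma\lambda^2/(2K^3)}+o(1)$. For large $\lambda$, this is below $(\beta-\gamma)/3$. A reserve of $\lfloor(\beta-\gamma)m/2\rfloor$ counters therefore overflows with probability $o(1)$, in which case we output anything.

All counters and records fit in $bm$ bits for large $n$. So (7) bounds $\limsup_n\varepsilon_n(\lambda)$. Let $\lambda\to\infty$, then $K\to\infty$, then $\gamma\uparrow\min(\beta,1/2)$. □

## D PROOF OF THEOREM 3.4

### D.1 Converse

Put $u=\sqrt{2\ln n}\ge2$ and $\theta=u/(1-2/u^2)$.

**Step 1: one sample.** We claim that every event $E$ of probability $a$ satisfies

$$|\mathbb E[Z\mathbf 1_E]|\le\theta a(1-a)+1/n. \tag{8}$$

By taking complements, assume $a\le1/2$. Clipping $Z$ to $[-u,u]$ changes the left side by at most $\mathbb E(Z-u)_+\le1/n$. The clipped quantity is at most $\min(ua,\sqrt{a(1-a)})$. Use the first bound if $a\le2/u^2$, and the second otherwise.

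**Step 2: an invariant.** Let $\psi(p)=\bar p(1-\ln2\bar p)$, where $\bar p=\min(p,1-p)$. Then $0\le\psi\le1/2$.

The function $\psi(p)/p+\ln p$ is constant for $p\le1/2$. For $p>1/2$, its derivative is $(\ln2\bar p+1-2\bar p)/p^2\le0$. Together with $\ln(1/z)\ge1-z$, this gives

$$\psi(zp)\ge z\psi(p)+pz(1-z)\qquad(p,z\in[0,1]). \tag{9}$$

For $0\le a_0\le a_1\le1$ and $p'=pa_1+(1-p)a_0$, we deduce

$$\psi(p')\ge(a_1-a_0)\psi(p)+pa_1(1-a_1)+(1-p)a_0(1-a_0). \tag{10}$$

This is trivial if $a_0=1$. Otherwise put $z=(a_1-a_0)/(1-a_0)$, so that $1-p'=(1-a_0)(1-zp)$. Applying (9) twice, with $\psi(p)=\psi(1-p)$, gives

$$\psi(p')\ge(a_1-a_0)\psi(p)+p(z+a_0)(1-a_1)+(1-p)a_0(1-a_0).$$

Since $z+a_0\ge a_1$, inequality (10) follows.

**Step 3: induction.** Fix $\mu$, the seed and a coordinate $i$. Let $B_t$ be its bit, and put $p_t=\mathbb EB_t$ and $C_t=|\mathbb E[B_t\sum_{j\le t}\xi_i^j]|$.

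Let $a_0,a_1$ be the probabilities of moving to state $1$ from states $0,1$ at step $t$. Relabeling the old states preserves $C_{t-1}$ and $\psi(p_{t-1})$, so we may assume $a_1\ge a_0$. By (8),

$$C_t\le(a_1-a_0)C_{t-1}+\theta\big[p_{t-1}a_1(1-a_1)+(1-p_{t-1})a_0(1-a_0)\big]+1/n .$$

Induction with (10) yields $C_t\le\theta\psi(p_t)+t/n$. Hence $\mathbb E[v_i\sum_t\xi_i^t]\le2C_n\le\theta+2$. Lemma A.1 gives $n_{\rm eff}\le(\pi+o(1))\ln n$.

### D.2 Construction

We use the extreme-sample rule of Cover (1969) with a fixed threshold. Choose $h\sim\sqrt{2\ln n}$ so that $\mathbb P(|Z|>h)=(\ln n)/n$. Start from a fair random sign, and overwrite it with $\operatorname{sign}g_i^t$ whenever $|g_i^t|>h$.

The probabilities $P_\pm=\Phi(-h\pm|\mu_i|)$ of a correct and an incorrect overwrite satisfy $P_++P_-\ge(\ln n)/n$. Comparing densities gives $P_+/P_-\ge e^{2h|\mu_i|}$. Thus

$$2\rho_i-1=\big(1-(1-P_+-P_-)^n\big)\frac{P_+-P_-}{P_++P_-}\ge(1-1/n)\tanh(h|\mu_i|).$$

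Since $h\delta\to0$, we conclude that $n_{\rm eff}\ge(1-o(1))\pi h^2/2=(\pi-o(1))\ln n$. □
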